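# A short proof of the diffusion limit for stationary random walk Metropolis chains on product targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts, Gelman and Gilks showed that one component of a stationary random walk Metropolis chain, with target $\prod_{i=1}^n f(x_i)$, Gaussian proposals of variance $l^2/(n-1)$ and time accelerated by a factor $n$, converges weakly to a Langevin diffusion. We give a short, elementary proof for every positive $C^2$ density $f$ with $f'/f$ Lipschitz.

The accept–reject decisions are compared with independent coin tosses. The coin tosses produce the Brownian motion, and one integration by parts shows that the discrepancies produce the drift. No generators, tightness estimates or central limit theorems are needed.

With the help of two textbook results, the argument extends to every absolutely continuous density with finite Fisher information.

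## 1. Introduction

The rule that a random walk Metropolis algorithm should accept about 23.4% of its proposals comes from the diffusion limit of Roberts, Gelman and Gilks (1997). The purpose of this paper is to derive that limit from the law of large numbers and a few other standard tools.

Let $f$ be a probability density on $\mathbb R$ and let $\pi_n(\mathbf x)=\prod_{i=1}^n f(x_i)$. Fix $l>0$ and put $\sigma=l/\sqrt{n-1}$. We suppress $n$ in the notation where possible. Take standard normal vectors $\mathbf Z_m$ in $\mathbb R^n$ and variables $\xi_m$ with $e^{\xi_m}$ uniform on $(0,1)$, independent of each other and of the starting point $\mathbf X_0$. The Metropolis chain is

$$
\mathbf X_m=\mathbf X_{m-1}+\sigma\mathbf Z_mA_m,\qquad
A_m=\mathbf 1\{\xi_m<\Delta_m\},\qquad
\Delta_m=\log\frac{\pi_n(\mathbf X_{m-1}+\sigma\mathbf Z_m)}{\pi_n(\mathbf X_{m-1})}. \tag{1.1}
$$

It is reversible with respect to $\pi_n$, and so is stationary when $\mathbf X_0\sim\pi_n$. Let $U^n_t=X_{[nt],1}$ be its accelerated first component. With $\Phi$ the standard normal distribution function, set

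$$
s=\frac{f'}{f},\qquad I=\int s^2f,\qquad a=a(l)=2\Phi\Big(-\frac{l\sqrt I}{2}\Big),\qquad h=h(l)=l^2a(l).
$$

The symbol $\Rightarrow$ stands for weak convergence of paths on $[0,\infty)$ in the Skorokhod topology.

**Theorem 1.1.** *Let $f$ be positive and $C^2$, let $s$ be Lipschitz, and let $\mathbf X_0\sim\pi_n$. Then $0<I<\infty$, and $U^n\Rightarrow U$ as $n\to\infty$, where*

$$
dU_t=\sqrt h\,dB_t+\frac h2\,s(U_t)\,dt,\qquad U_0\sim f, \tag{1.2}
$$

*and $B$ is a standard Brownian motion independent of $U_0$.*

This is Theorem 1.1 of Roberts, Gelman and Gilks (1997), without their moment conditions (A1) and (A2). They also build the stationary starting points for all $n$ from a single sequence, which has no bearing on weak convergence. Their tuning rule follows from the same proof.

**Corollary 1.2.** *Under the assumptions of Theorem 1.1:*

(i) *the acceptance rate $\mathbb P(A_1=1)$ tends to $a(l)$;*

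(ii) *$h$ has a unique maximizer $\hat l\approx2.38/\sqrt I$, at which $a(\hat l)\approx0.234$ and $h(\hat l)\approx1.3/I$.*

Several routes to such limits are known. The original one establishes uniform convergence of generators on sets of high probability, and along the way uses a bound on $(\log f)'''$ that is not among its hypotheses. Jourdain, Lelièvre and Miasojedow (2015), who allow nonstationary starts, and Durmus, Le Corff, Moulines and Roberts (2017), who allow nonsmooth targets, prove tightness and then identify the limit through a martingale problem. Zanella, Bédard and Kendall (2017) use Mosco convergence of Dirichlet forms, and already dispense with (A1) and (A2). Shorter arguments reach the number 0.234 through the expected squared jump distance, which concerns a single step rather than the path [Sherlock and Roberts (2009); Dobson, Sanz-Serna and Zygalakis (2026)].

The closest argument to ours is that of Mattingly, Pillai and Stuart (2012), written for targets that have a density with respect to a Gaussian measure on a Hilbert space. They estimate the mean and covariance of one step, prove an invariance principle for the noise jointly with the starting point by a martingale central limit theorem, and conclude by continuity of the solution map of the limiting equation. We borrow their last step and their use of stationarity to add up one-step errors. Two devices replace the rest.

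First, we construct surrogate decisions $A_m^*$ that usually agree with $A_m$, but are *exactly* independent of each other and of the proposed increments of the first component. The noise is then a Brownian motion read on a binomial clock, independent of the starting point, so no invariance principle is required. The construction projects the proposal noise on the gradient of the log target. Papp and Sherlock (2022) use such a projection to synchronize the decisions of two Metropolis chains.

Second, we apply Gaussian integration by parts [Stein (1981)] to the exact acceptance probability *before* approximating it. The drift is the delicate term, because there are $n$ steps of size $n^{-1/2}$ per unit time and a crude bound therefore multiplies any error in the acceptance probability by $\sqrt n$. Integration by parts removes this factor. After that, convergence in probability is enough, and no rate or third derivative is needed.

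Section 2 contains the whole proof. Section 3, on which it does not depend, treats several components and densities of finite Fisher information.

## 2. Proof of Theorem 1.1

Let $L=\sup|s'|$. Since $f''=(s'+s^2)f\ge-Lf$, the derivative $f'$ has limits, possibly infinite, at $\pm\infty$. Both are zero because $f$ is integrable. Hence $\int(s'+s^2)f=0$ and, as $f$ is not constant,

$$
0<I=-\int s'f\le L. \tag{2.1}
$$

[This standard identity also appears in Lemma 1 of Jourdain, Lelièvre and Miasojedow (2015).]

Put $\mathbf v(\mathbf x)=(0,s(x_2),\dots,s(x_n))$ and define

$$
N_m=\frac{\mathbf v(\mathbf X_{m-1})\cdot\mathbf Z_m}{|\mathbf v(\mathbf X_{m-1})|},\qquad
W_m=l\sqrt I\,N_m-\frac{l^2I}{2},\qquad
A_m^*=\mathbf 1\{\xi_m<W_m\},
$$

with $N_m=Z_{m,n}$ if the denominator vanishes. Let $\mathcal F_m$ be generated by $\mathbf X_0$ and $(\mathbf Z_k,\xi_k)_{k\le m}$. Given $\mathcal F_{m-1}$, the variables $Z_{m,1}$ and $N_m$ are the coordinates of $\mathbf Z_m$ along two orthonormal vectors. Therefore $N_m$ is standard normal, and

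$$
Z_{m,1},\ W_m,\ \xi_m\ \text{and}\ \mathcal F_{m-1}\ \text{are mutually independent.} \tag{2.2}
$$

By stationarity, all steps have the same law. In the two lemmas we consider the first step and drop the time index. Thus $\mathbf X=\mathbf X_0$ and $\mathbf Z=\mathbf Z_1$ have components $X_i$ and $Z_i$, and $\Delta=\Delta_1$, $W=W_1$, and so on.

Let $g(w)=e^w\mathbf 1\{w<0\}$, which is the derivative of $1\wedge e^w$ away from zero. The $N(-l^2I/2,\,l^2I)$ density $p$ of $W$ satisfies $e^wp(w)=p(-w)$. Consequently

$$
\mathbb E\,g(W)=\mathbb P(W>0)=\frac a2,\qquad \mathbb P(A^*=1)=\mathbb E[1\wedge e^W]=a. \tag{2.3}
$$

**Lemma 2.1.** *Each of $\Delta-W$, $A-A^*$ and $g(\Delta)-g(W)$ tends to zero in probability.*

*Proof.* By Taylor's formula,

$$
\Delta=\sigma s(X_1)Z_1+\sigma|\mathbf v(\mathbf X)|\,N+\frac{\sigma^2}{2}\sum_{i=1}^ns'(X_i)Z_i^2+\sigma^2\sum_{i=1}^nr_i,
$$

where $r_i=Z_i^2\int_0^1(1-u)\,[s'(X_i+u\sigma Z_i)-s'(X_i)]\,du$.

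The first term tends to zero. By the law of large numbers and (2.1), $\sigma|\mathbf v(\mathbf X)|\to l\sqrt I$ and the third term tends to $-l^2I/2$, in probability. The last term has mean absolute value at most $n\sigma^2\mathbb E|r_1|$. This tends to zero by dominated convergence, since $s'$ is continuous and $|r_1|\le LZ_1^2$. Thus $\Delta-W\to0$.

Now let $\delta>0$. If $|\Delta-W|\le\delta$, $|W-\xi|>\delta$ and $|W|>\delta$, then $A=A^*$ and $|g(\Delta)-g(W)|\le\delta$. The pair $(W,\xi)$ has a density that does not depend on $n$, so the other two claims follow on letting $n\to\infty$ and then $\delta\to0$. $\square$

Let $D_m=\sigma Z_{m,1}(A_m-A_m^*)$ be the difference between the true and the surrogate increment of the first component. The next lemma says that it carries all of the drift and none of the noise.

**Lemma 2.2.** *As $n\to\infty$,*

$$
n\,\mathbb ED^2\to0\qquad\text{and}\qquad\mathbb E\Big|\,n\,\mathbb E[D\mid\mathbf X]-\frac h2s(X_1)\Big|\to0.
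$$

*Proof.* Note that $n\sigma^2\to l^2$. By the Cauchy–Schwarz inequality and Lemma 2.1,

$$
n\,\mathbb ED^2\le n\sigma^2\sqrt{3\,\mathbb P(A\ne A^*)}\to0.
$$

Next, regard $1\wedge e^\Delta$ as a function of $Z_1$, with $\mathbf X,Z_2,\dots,Z_n$ fixed. It is bounded and locally Lipschitz. Its derivative equals $\sigma s(X_1+\sigma Z_1)g(\Delta)$ almost everywhere, and grows at most linearly. The integration by parts formula $\mathbb E[Z_1F(Z_1)]=\mathbb EF'(Z_1)$ therefore applies to it. Since $\mathbb E[Z_1A^*\mid\mathbf X]=0$ by (2.2), we obtain the exact identity

$$
n\,\mathbb E[D\mid\mathbf X]=n\sigma\,\mathbb E\big[Z_1(1\wedge e^\Delta)\mid\mathbf X\big]=n\sigma^2\,\mathbb E\big[s(X_1+\sigma Z_1)\,g(\Delta)\mid\mathbf X\big]. \tag{2.4}
$$

On the other hand, (2.2) and (2.3) give $\frac h2s(X_1)=l^2\,\mathbb E[s(X_1)g(W)\mid\mathbf X]$. It remains to compare the two integrands. As $0\le g\le1$, Lemma 2.1 yields

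$$
\mathbb E\big|s(X_1+\sigma Z_1)g(\Delta)-s(X_1)g(W)\big|\le L\sigma+\sqrt{I\,\mathbb E\big[(g(\Delta)-g(W))^2\big]}\to0. \tag{2.5}
$$

This proves the second claim. $\square$

*Proof of Theorem 1.1.* Let $S^n_t=\sigma\sum_{m\le nt}Z_{m,1}A^*_m$ and $d_m=\mathbb E[D_m\mid\mathcal F_{m-1}]$. Summing the increments in (1.1) gives

$$
U^n_t=U^n_0+S^n_t+\varepsilon^n_t+\frac h2\int_0^ts(U^n_r)\,dr, \tag{2.6}
$$

where

$$
\varepsilon^n_t=\sum_{m\le nt}(D_m-d_m)+\sum_{m\le nt}\Big(d_m-\frac h{2n}s(X_{m-1,1})\Big)-\frac h2\int_{[nt]/n}^ts(U^n_r)\,dr.
$$

*The error.* Apply Doob's $L^2$ inequality to the first sum, which is a martingale, the triangle inequality to the second, and the Cauchy–Schwarz inequality to the integral. By stationarity and Lemma 2.2, for every $T$,

$$
\mathbb E\sup_{t\le T}|\varepsilon^n_t|\le2\sqrt{Tn\,\mathbb ED^2}+T\,\mathbb E\Big|\,n\,\mathbb E[D\mid\mathbf X]-\frac h2s(X_1)\Big|+\frac h2\sqrt{\frac{TI}{n}}\to0. \tag{2.7}
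$$

*The noise.* By (2.2), the variables $U_0^n$, $Z_{m,1}$ and $A_m^*$, $m\ge1$, are all independent. Take independently $U_0\sim f$, a standard Brownian motion $B$, and a sequence of Bernoulli($a$) trials with partial sums $K_m$. Then $(U_0^n,S^n)$ has the same law as

$$
\Big(U_0,\ \big(\sqrt h\,B_{\sigma^2K_{[nt]}/h}\big)_{t\ge0}\Big),
$$

because each process makes an independent $N(0,\sigma^2)$ jump at every success and is otherwise constant. By the strong law, $\sigma^2K_{[nt]}/h\to t$ locally uniformly, almost surely. Since $B$ is continuous, this and (2.7) give

$$
U_0^n+S^n+\varepsilon^n\Rightarrow U_0+\sqrt h\,B. \tag{2.8}
$$

*The limit.* For a càdlàg path $w$, let $\Theta w$ be the unique càdlàg solution $u$ of $u_t=w_t+\frac h2\int_0^ts(u_r)\,dr$. It exists, and depends measurably on $w$, by Picard iteration. Gronwall's inequality gives

$$
\sup_{t\le T}|(\Theta w)_t-(\Theta\tilde w)_t|\le e^{hLT/2}\sup_{t\le T}|w_t-\tilde w_t|.
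$$

Skorokhod convergence to a continuous path is the same as locally uniform convergence, so $\Theta$ is continuous at every continuous path. By (2.6), (2.8) and the continuous mapping theorem,

$$
U^n=\Theta(U_0^n+S^n+\varepsilon^n)\Rightarrow\Theta(U_0+\sqrt h\,B),
$$

and the right-hand side is the solution of (1.2). $\square$

*Proof of Corollary 1.2.* Part (i) follows from Lemma 2.1 and (2.3). For (ii), put $u=l\sqrt I/2$, so that $h=8u^2\Phi(-u)/I$. This function of $u>0$ is strictly log-concave and tends to zero at $0$ and $\infty$. Its unique maximizer solves $2\Phi(-u)=u\Phi'(u)$. Numerically $u\approx1.19$, which gives the stated values. $\square$

## 3. Extensions

**1. Several components.** Under the assumptions of Theorem 1.1, the first $c$ components converge jointly to $c$ independent copies of $U$, for every fixed $c$. This was also noted by Roberts, Gelman and Gilks (1997).

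To prove it, take $n>c$ and set the first $c$ entries of $\mathbf v$ to zero. Then (2.2) holds with $Z_{m,1},\dots,Z_{m,c}$ in place of $Z_{m,1}$. The first term in the expansion of $\Delta$ becomes a sum of $c$ negligible terms, and Lemma 2.2 and (2.7) apply to each component. The rest of the proof is unchanged, with $B$ now $c$-dimensional and $\Theta$ acting on each component separately.

**2. Finite Fisher information.** The formula for $h$ involves $f$ only through $I$, and finiteness of $I$ turns out to be enough. The idea of replacing Taylor's formula by Le Cam's expansion in this problem is due to Durmus, Le Corff, Moulines and Roberts (2017). Their hypotheses include $L^p$ mean differentiability of $\log f$ for some $p>4$ and a sixth moment of $s$. To our knowledge the following statement is new.

**Theorem 3.1.** *Let $f$ be an absolutely continuous probability density on $\mathbb R$. Let $s$ be a Borel version of $f'/f$ on $\{f>0\}$, and zero elsewhere. Suppose that $I=\int s^2f<\infty$ and $\mathbf X_0\sim\pi_n$. Then (1.2) has a weak solution $U$ with $\int_0^Ts(U_t)^2dt<\infty$ almost surely for all $T$, all such solutions have the same law, and $U^n\Rightarrow U$. The conclusions of Corollary 1.2 also hold.*

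We use two standard results.

(a) [van der Vaart (1998), Theorem 7.2.] Let $p_\theta$, $\theta\in\mathbb R$, be probability densities such that $(\sqrt{p_\theta}-\sqrt{p_0})/\theta\to\frac12\psi\sqrt{p_0}$ in $L^2$ as $\theta\to0$. If $V_1,V_2,\dots$ are independent with density $p_0$, and $l_n\to l$, then

$$
\sum_{i=1}^n\log\frac{p_{l_n/\sqrt n}}{p_0}(V_i)=\frac l{\sqrt n}\sum_{i=1}^n\psi(V_i)-\frac{l^2}2\,\mathbb E[\psi(V_1)^2]+o_{\mathbb P}(1).
$$

(b) [Karatzas and Shreve (1991), Proposition 5.3.10.] Let $b$ be Borel. Two weak solutions of $dV_t=b(V_t)\,dt+dB_t$ with the same initial law, each satisfying $\int_0^Tb(V_t)^2dt<\infty$ almost surely, have the same law on $[0,T]$.

*Proof of Theorem 3.1.* Since $f'=0$ almost everywhere on $\{f=0\}$, we have $f'=sf$ almost everywhere. Hence $f'$ is integrable and $I>0$. We allow $\Delta=-\infty$, with $g(-\infty)=0$. Three passages of Section 2 need to be replaced.

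*The expansion of $\Delta$.* Differentiating $\sqrt{f+\delta}$ and letting $\delta\downarrow0$ shows, by dominated convergence, that $\sqrt f$ is locally absolutely continuous with derivative $\rho=\frac12s\sqrt f\in L^2$. By continuity of translation in $L^2$ and dominated convergence,

$$
\frac{\sqrt{f(x+\theta z)}-\sqrt{f(x)}}{\theta}=z\int_0^1\rho(x+u\theta z)\,du\to z\rho(x)\quad\text{in }L^2\big(\Phi'(z)\,dx\,dz\big).
$$

So (a) applies with $p_\theta(x,z)=f(x+\theta z)\Phi'(z)$, $\psi(x,z)=zs(x)$ and $l_n=\sigma\sqrt n$. It gives

$$
\Delta=\frac l{\sqrt n}\big(s(X_1)Z_1+|\mathbf v(\mathbf X)|N\big)-\frac{l^2I}2+o_{\mathbb P}(1)=W+o_{\mathbb P}(1).
$$

Lemma 2.1 and Corollary 1.2 follow as before.

*The drift.* As a function of $Z_1$, the acceptance probability has the form $1\wedge\kappa f(X_1+\sigma Z_1)$ with $\kappa\ge0$. It is bounded and absolutely continuous with integrable derivative, so (2.4) still holds. Given $\delta>0$, choose a bounded Lipschitz function $\tilde s$ with $\int|s-\tilde s|f\le\delta$. Since $g(\Delta)\le\pi_n(\mathbf X+\sigma\mathbf Z)/\pi_n(\mathbf X)$, a change of variables gives

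$$
\mathbb E\big[\,|s-\tilde s|(X_1+\sigma Z_1)\,g(\Delta)\big]\le\int|s-\tilde s|f\le\delta.
$$

Replacing $s$ by $\tilde s$ therefore changes the left side of (2.5) by at most $2\delta$. With $\tilde s$ it tends to zero by the same estimate as before. Thus Lemma 2.2 holds, and so do (2.6)–(2.8).

*The limit.* Let $J^n_t=\int_0^ts(U^n_r)\,dr$. For $r,t\le T$,

$$
|J^n_t-J^n_r|^2\le|t-r|\int_0^Ts(U^n_u)^2du,
$$

and the last integral has mean $TI$. Hence $(J^n)$ is tight in the space of continuous paths. Every subsequence therefore has a further subsequence along which $(U^n,S^n,J^n)\Rightarrow(U,\sqrt hB,J)$, where the limit is continuous, $B$ is a standard Brownian motion and $U=U_0+\sqrt hB+\frac h2J$.

Each $U_t$ has density $f$, because each $U_t^n$ does. We have $\mathbb E|J_t^n-\int_0^t\tilde s(U^n_r)dr|\le t\delta$, and this bound passes to the limit since $\tilde s$ is continuous. It follows that $\mathbb E|J_t-\int_0^ts(U_r)dr|\le2t\delta$ for every $\delta>0$, so $J_t=\int_0^ts(U_r)dr$.

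By (2.2), the increments of $S^n$ after time $t$ are independent of $(U^n_r,S^n_r)_{r\le t}$. This also passes to the limit, so $B$ is a Brownian motion in the filtration of $(U,B)$. Thus $U$ is a weak solution of (1.2), and $\mathbb E\int_0^Ts(U_t)^2dt=TI<\infty$. By (b), applied to $U/\sqrt h$, its law is unique in the stated class. Hence the whole sequence converges. $\square$

## References

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Durmus, A., Le Corff, S., Moulines, E. and Roberts, G. O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* **54** 1233–1260.

Jourdain, B., Lelièvre, T. and Miasojedow, B. (2015). Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* **25** 2263–2300.

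Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

Mattingly, J. C., Pillai, N. S. and Stuart, A. M. (2012). Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* **22** 881–930.

Papp, T. P. and Sherlock, C. (2022). Scalable couplings for the random walk Metropolis algorithm. arXiv:2211.12585.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

Sherlock, C. and Roberts, G. O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* **15** 774–798.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

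Zanella, G., Bédard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127** 4053–4082.
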